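# Plain Score Networks Provably Learn the Manifold Without Learning the Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A score network that cannot represent the data density has a large error, and standard guarantees then allow its samples to leave the data manifold. Shen, Hsieh and He (2026) showed that such coarse scores can cover a $k$-dimensional $C^\beta$ manifold at resolution $\tilde{\mathcal O}(N^{-\beta/(4k)})$, provided every admissible score already encodes a projection onto a smooth manifold through the training points. We prove that no geometric restriction is needed. We consider unconstrained ReLU networks, the usual denoising loss and the DDPM sampler. For every data distribution, we bound the probability of generating a detectably invalid sample by the *reducible loss*: the amount by which a somewhat larger network could lower the loss. The score error does not enter this bound. For an arbitrary density bounded above and below on a manifold, we deduce that empirical risk minimizers respect those same bounds on every Borel set, up to a small additive error. This holds at all but boundedly many scales of network size between the complexity of the manifold and $N$. Slightly above size $N$, the minimizers memorize. The resolution attained is $\tilde{\mathcal O}(N^{-\beta/k})$, whose exponent is optimal, and no reach condition is required. For products of curves, the sample size is polynomial in the intrinsic dimension.

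## 1 Introduction

Diffusion models of limited capacity produce new and realistic samples, and they begin to copy their training data when the capacity is large relative to the data set (Kadkhodaie et al., 2024). Sampling theory bounds the error of the output by the error of the score (Chen et al., 2023). It says nothing once the integrated score error exceeds a constant.

Shen, Hsieh and He (2026) proposed that a model in this regime learns the *support* of the data and ignores the fine structure of the density. They proved this for a special function class. Its members are built from potentials that solve the eikonal equation, vanish on the training points, and have the correct rank and approximately correct tangent spaces there. Passing to an explicit parametric model is their first open direction.

The restriction does real work. Suppose the data are uniform on an irregular half of a manifold. The uniform law on the whole manifold is then at Kullback–Leibler divergence $\log 2$. A model that outputs true data with probability $2/3$ and junk otherwise is at divergence at most $\log(3/2)$. The loss prefers the second model. So it is not enough for the class to contain a model with perfect geometry. This leads to our question:

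> *Why should an **unconstrained** network that cannot fit the density still keep its samples on the manifold?*

**A plateau criterion.** The score error compares a network $f$ with the best possible predictor. We instead compare it with networks that are larger by a factor $B$:
$$
\text{reducible loss of } f\;=\;\mathcal L(f)-\min\{\mathcal L(f'):\ \mathrm{size}(f')\le B\cdot\mathrm{size}(f)\}.
$$
Here $B$ is a fixed power of the number of sampling steps, so it is polylogarithmic in $N$ in fixed dimension. The reducible loss of a minimizer is small wherever the curve of loss against size has a plateau, however high that plateau lies.

**Theorem 1 (Main; informal).** *Let $\mu_{\rm data}$ have a density between $p_{\min}$ and $p_{\max}$ on a $k$-dimensional $C^\beta$ manifold, possibly with boundary and self-intersections. Fix $\eta>0$, and stop the sampler at any noise level $\sigma\ge N^{-\beta/k}\,\mathrm{polylog}(N)$. Minimize the denoising loss on $N$ samples over all ReLU networks of size $s$. With high probability:*

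1. *At all but boundedly many scales $s=B^\ell$ between $\tilde{\mathcal O}(\sigma^{-k/\beta})$ and $N/B^2$, the output is $\eta$-close in total variation to a law whose density relative to the noised volume measure lies between $p_{\min}$ and $p_{\max}$. Such a scale can be read off the training losses.*
2. *For all $s\ge NB$, the output is $\eta$-close to the noised empirical measure.*

Thus the model covers the manifold at resolution $\tilde{\mathcal O}(N^{-\beta/k})$, while its samples are typically at distance of order at least $N^{-1/k}$ from the training set. The guarantee is uniform over densities, including those that no method can estimate.

**Intuition and technical highlights.** The proof combines three observations.

1. **A detectable defect can be converted into a lower loss.** Suppose a small network distinguishes sampler trajectories from noised data trajectories. A larger score network can simulate the remaining sampling steps, apply this test, and steer accordingly. The gain in loss does not shrink with the dimension or the number of steps.
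2. **The optimal test between two samplers is a small network.** The likelihood ratio of two DDPM trajectory laws is an explicit function of the two score networks. We apply the first observation to the likelihood ratio between the trained model and a model of the volume measure. This turns a statement about small tests into one about all Borel sets.
3. **The loss has little room to fall.** Once networks are large enough to represent the geometry, the loss is within about $\log p_{\max}$ of its infimum. It can therefore drop appreciably at only boundedly many scales.

**Our approach.** Theorem 4 makes the first two observations precise, with no assumption on the data beyond boundedness. Theorem 6 adds the third and passes to finite samples. Geometry enters only through an approximation result, Theorem 7.

Like the theorem of Shen, Hsieh and He, ours concerns approximate minimizers and does not analyze an optimizer. It is weaker than theirs in one respect. They state a squared Hellinger distance $\tilde{\mathcal O}(N^{-1})$ to their surrogate. Our distance is a prescribed $\eta$, and the power of the logarithm in our resolution grows like $\eta^{-2}$.

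### Literature Review

**Diffusion models on manifolds.** Minimax analyses of score networks assume a smooth density and proceed by making the score error small (Oko et al., 2023; Tang and Yang, 2024; Azangulov et al., 2024; Fu et al., 2026). Without smoothness, Chakraborty et al. (2026) obtain Wasserstein rates of the order attained by the empirical measure. Support recovery from inaccurate scores is known under uniform or pointwise error bounds (Li et al., 2025; Alieva et al., 2026), which minimizing the denoising loss does not supply. Chen and Slepčev (2026) learn a projection using a different objective. The rate $\tilde{\mathcal O}(N^{-\beta/k})$ for estimating manifolds of positive reach is due to Aamari and Levrard (2019).

Memorization has been related to network size (Ye et al., 2025) and to training time (Bonnaire et al., 2025). Marion and Wu (2026) argue that the main remaining question is what models learn before they memorize.

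**Loss minimization and indistinguishability.** Turning a distinguisher into a predictor is Yao's (1982) hybrid argument. Iterating such improvements underlies the regularity lemma of Trevisan, Tulsiani and Vadhan (2009), and Vadhan and Zheng (2012) relate them to relative entropy. Alvarez-Melis, Garg and Kalai (2022) and Cao and Vempala (2025) use this idea for next-token prediction. The conclusion "at all but a few network sizes" follows the pattern of Błasiok et al. (2024), who prove it for multicalibration. Our improvement step is a Monte Carlo form of discriminator guidance (Kim et al., 2023).

Passing small tests does not by itself give coverage or novelty, since a memorized subsample also passes them (Arora et al., 2017). We add a self-improvement inequality for discrete-time denoisers and path-dependent tests, and we derive from it bounds on all Borel sets.

## 2 Preliminaries and problem setup

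All data and reference distributions are supported in the closed unit ball of $\mathbb R^D$. We write $\nu^\sigma=\nu*\mathcal N(0,\sigma^2I_D)$ and $\nu(g)=\int g\,d\nu$. The closed Euclidean ball is $\mathbb B(y,r)$. The letter $C$ denotes universal constants unless a dependence is indicated.

**Networks.** A network is a directed acyclic graph. Each unit computes an affine function of its predecessors, followed by either the ReLU or the identity. Weights and biases are written in binary fixed-point notation. The *size* is their total number of digits, with each counting at least one. There is no constraint on architecture or smoothness.

**Comparing measures.** For $\lambda>0$, let
$$
E_\lambda(\nu\|\nu')=\sup_A\{\nu(A)-\lambda\nu'(A)\}=\sup_{0\le g\le1}\{\nu(g)-\lambda\nu'(g)\}.
$$
This is the mass by which $\nu$ exceeds $\lambda\nu'$. It does not increase under Markov kernels, and $E_1$ is the total variation distance $\mathrm{TV}$.

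**Patchworks.** Let $\beta\ge2$ be an integer and $L\ge1$. A *$(k,\beta,m,L)$-patchwork* is a measure
$$
q=\frac1m\sum_{i=1}^m(\Psi_i)_\#\mathrm{Unif}[0,1]^{k_i},\qquad 0\le k_i\le k,
$$
where each $\Psi_i$ is a $C^\beta$ map into the unit ball satisfying
$$
\|\nabla^j\Psi_i\|_{\rm op}\le L\quad(1\le j\le\beta),\qquad |\Psi_i(z)-\Psi_i(z')|\ge|z-z'|/L .
$$
We write $\mathcal M=\operatorname{supp}q$. Taking a finite atlas shows that every compact $C^\beta$ submanifold of the unit ball carries a patchwork comparable to its volume measure. Patchworks may also have corners, crossings and pieces of different dimensions.

**Data.** The training set $Y_N$ consists of $N$ independent draws from $\mu_{\rm data}$, and $\mu_{\rm emp}$ is its empirical measure.

## 3 Manifold Generalization via Plateaus of the Denoising Loss

We first fix the loss and the sampler. We then bound sample quality by the reducible loss, show that the reducible loss is small at most sizes, and specialize to manifolds.

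### 3.1 Diffusion setup: denoising score matching

**Noise levels.** Fix a terminal noise level $\sigma\in(0,1/2]$ and set $\Lambda=\log(1+\sigma^{-2})$. Throughout, the number of steps $J$ satisfies
$$
J\ge\max\{J_0,\ (D\Lambda)^5,\ \log N\},\tag{1}
$$
where $J_0$ is a large universal constant. Put $\kappa=e^{\Lambda/J}-1$ and $u_j=(1+\kappa)^j-1$. The noise variance at level $j$ is $t_j=1/u_j$, so $t_0=\infty$ and $t_J=\sigma^2$.

For $Y\sim\nu$ and an independent Brownian motion $W$, let $Z_u=uY+W_u$. Then $Z_{u_j}/u_j$ is $Y$ corrupted by noise of variance $t_j$. We use the standard preconditioning (Karras et al., 2022), with input and regression target
$$
x_j=\frac{Z_{u_j}}{1+u_j},\qquad V_j=\sqrt{1+u_j}\,(Y-x_j)=\frac{Y-W_{u_j}}{\sqrt{1+u_j}} .
$$

**Function class and loss.** Let $R=\lceil4\sqrt{\log J}\rceil$. The class $\mathcal F_s$ consists of all tuples $f=(f_0,\dots,f_{J-1})$ in which $f_j:\mathbb R^D\to\mathbb R^D$ is a network of size at most $s$, with output clipped to $[-R,R]^D$. The loss is
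$$
\mathcal L_\nu(f)=\frac\kappa2\sum_{j<J}\mathbb E|f_j(x_j)-V_j|^2 .
$$
This is denoising score matching with the variational weights of Kingma et al. (2021). Let $\mathcal L_\nu^\star$ be its infimum over all measurable predictors. The *score error* is $\mathcal L_\nu(f)-\mathcal L_\nu^\star$.

**Sampler.** Put $b_j=\sqrt{u_{j+1}-u_j}/(1+u_{j+1})$. Direct substitution shows that $x_0=0$ and
$$
x_{j+1}=x_j+b_jw_j,\qquad w_j=\sqrt\kappa\,V_j+\xi_j,\tag{2}
$$
where $\xi_j\sim\mathcal N(0,I_D)$ is independent of $(Y,w_{<j})$. Let $P^\nu$ be the law of the path $w=(w_0,\dots,w_{J-1})$. Under $P^\nu$, the endpoint $(1+\sigma^2)x_J$ has law $\nu^\sigma$.

The DDPM sampler (Ho et al., 2020) runs (2) with $f_j(x_j)$ in place of $V_j$. We write $P_f$ for its path law and $\mu_f$ for the law of its output $(1+\sigma^2)x_J$. The following identity is standard.

**Lemma 2 (Loss and relative entropy).** *Let $I_\nu$ be the mutual information between $Y$ and $Z_{u_J}$. Then*
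$$
\mathrm{KL}(P^\nu\|P_f)=\mathcal L_\nu(f)-I_\nu,\qquad 0\le\mathcal L_\nu^\star-I_\nu\le J^{-1/2}.
$$

### 3.2 The reducible loss controls sample quality

**Definition 3 (Simple measures).** A probability measure $q$ is *$s$-simple* if $\min_{\mathcal F_s}\mathcal L_q\le\mathcal L_q^\star+J^{-1/2}$.

The volume measure of the manifold will be simple. The data distribution need not be.

**Theorem 4 (Guarantees without score accuracy).** *There is a universal integer $C_0$ such that the following holds with $B=J^{C_0}$. Let $\mu$ be any probability measure on the unit ball, let $s\ge1$ and $f\in\mathcal F_s$, and set*
$$
\Gamma=\mathcal L_\mu(f)-\min_{\mathcal F_{Bs}}\mathcal L_\mu+J^{-1/2}.
$$

*(i) Every network $g:\mathbb R^D\to[0,1]$ of size at most $s$ satisfies*
$$
|\mu_f(g)-\mu^\sigma(g)|\le C\big(\sqrt{\Gamma\,\mu^\sigma(g)}+\Gamma\big).
$$

*(ii) For every $s$-simple $q$ and every $\lambda>0$,*
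$$
E_\lambda(\mu_f\|q^\sigma)\le E_\lambda(\mu^\sigma\|q^\sigma)+C\sqrt\Gamma+C\lambda J^{-1/4}.
$$

*(iii) If $\mu\le p_{\max}\,q$ for an $s$-simple $q$, then every Borel set $A$ satisfies*
$$
\mu^\sigma(A)\le2\sqrt{p_{\max}\,\mu_f(A)}+C\sqrt\Gamma+Cp_{\max}J^{-1/4}.
$$

The proof is in Appendix A.

**Remark.** If $g$ flags invalid samples and is rarely triggered by noised data, part (i) bounds the rate of invalid outputs by $\mathcal O(\Gamma)$. Part (ii) places no restriction on the test set. When $\mu$ is itself simple, the choice $q=\mu$, $\lambda=1$ gives a total variation bound of the usual kind.

Without error terms, the inequalities (ii) are equivalent to the existence of a Markov kernel that fixes $q^\sigma$ and sends $\mu^\sigma$ to $\mu_f$ (Blackwell, 1953). In this approximate sense, the network smooths the data along the manifold. This is the counterpart, for general networks, of the smooth-then-project law of Shen, Hsieh and He.

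### 3.3 Most network sizes are plateaus

**Assumption 1 (Bounded density).** There are an $s_0$-simple measure $q$ and constants $0\le p_{\min}\le1\le p_{\max}$ with $p_{\min}\,q\le\mu_{\rm data}\le p_{\max}\,q$.

The learner does not know $q$ or $s_0$, and $p_{\min}=0$ is allowed. Fix $\eta\in(0,1)$ and put $\varepsilon=c_0\eta^2$, where $c_0$ is a small universal constant. Let $\widehat{\mathcal L}(s)=\min_{\mathcal F_s}\mathcal L_{\mu_{\rm emp}}$ be the best training loss at size $s$.

**Definition 5 (Plateaus and trained networks).** An integer $\ell\ge0$ is a *plateau* if $\widehat{\mathcal L}(B^\ell)-\widehat{\mathcal L}(B^{\ell+1})\le\varepsilon$. A tuple $f\in\mathcal F_s$ is *trained at size $s$* if $\mathcal L_{\mu_{\rm emp}}(f)\le\widehat{\mathcal L}(s)+\varepsilon$.

**Theorem 6 (Generalization precedes memorization).** *Suppose Assumption 1 holds and $J\ge(p_{\max}/(c_0\eta))^4$. Let $n_\star=(2+\log p_{\max})/\varepsilon$. With probability at least $1-1/N$:*

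*(a) At most $n_\star$ of the integers $\ell$ with $s_0\le B^\ell\le N/B^2$ are not plateaus.*

*(b) If $\ell$ is a plateau in this range and $f$ is trained at size $B^\ell$, then for every Borel set $A$,*
$$
p_{\min}\,q^\sigma(A)-\eta\le\mu_f(A)\le p_{\max}\,q^\sigma(A)+\eta,\qquad
\mu_{\rm data}^\sigma(A)\le2\sqrt{p_{\max}\,\mu_f(A)}+\eta .
$$
*Consequently there is a probability measure $\tilde\mu$ with*
$$
\mathrm{TV}(\mu_f,\tilde\mu)\le\eta,\qquad p_{\min}\,q^\sigma\le\tilde\mu\le p_{\max}\,q^\sigma.\tag{3}
$$

*(c) If $f$ is trained at a size $s\ge NB$, then $\mathrm{TV}(\mu_f,\mu_{\rm emp}^\sigma)\le\eta$.*

The proof is in Appendix B.

**Choosing the size.** Call $f$ *selected* if it is trained at size $B^\ell$, where $\ell$ is the largest plateau with $B^\ell\le N/B^2$. This rule uses only training losses. By (a), a selected network exists and satisfies (b) as soon as
$$
N\ge s_0\,B^{\,n_\star+4}.\tag{4}
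$$
The complexity of the density does not appear in (4).

### 3.4 From plateaus to coverage

It remains to bound $s_0$. The proofs for this subsection are in Appendices C and D.

**Theorem 7 (Patchworks are simple).** *If $\log(mL)\le J$, then every $(k,\beta,m,L)$-patchwork is $s_0$-simple with $s_0=m\,(LJ)^{C(k,\beta)}\,\sigma^{-k/\beta}$.*

**Corollary 8 (Coverage at the optimal resolution).** *Let $q$ be a $(k,\beta,m,L)$-patchwork with $k\ge1$, and let $p_{\min}q\le\mu_{\rm data}\le p_{\max}q$. There are $C_1$ and $N_0$, depending only on $(k,\beta,m,L,D,p_{\max},\eta)$, with the following property. Suppose*
$$
N\ge N_0,\qquad J=\lceil\log^6N\rceil,\qquad N^{-\beta/k}\log^{C_1}N\le\sigma\le\tfrac12 .
$$
*Then with probability at least $1-1/N$, every selected network satisfies (3), and the surrogate $\tilde\mu$ has these properties.*

- ***Fidelity.*** *For all $r>0$, $\ \tilde\mu\{\operatorname{dist}(\cdot,\mathcal M)>\sigma(\sqrt D+r)\}\le p_{\max}e^{-r^2/2}$.*
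- ***Coverage.*** *For all $y$ and all $\delta>0$, $\ \tilde\mu\big(\mathbb B(y,\delta+\sigma\sqrt{2D})\big)\ge\frac{p_{\min}}{2p_{\max}}\,\mu_{\rm data}\big(\mathbb B(y,\delta)\big)$.*
- ***Novelty.*** *If all $k_i=k$, then for all $r>0$, $\ \tilde\mu\{\operatorname{dist}(\cdot,Y_N)\le r\}\le p_{\max}N(2Lr)^k$.*

In the setting of Shen, Hsieh and He, small balls centered on $\mathcal M$ have mass comparable to $\delta^k$. Corollary 8 then gives their coverage property at every center, with radius and thickness both $\tilde{\mathcal O}(N^{-\beta/k})$. Their radius and thickness are $\tilde{\mathcal O}(N^{-\beta/(4k)})$ and $\tilde{\mathcal O}(N^{-\beta/(2k)})$.

Theorem 6 does not require the training points to form a net of the manifold. It therefore also applies when the intrinsic dimension is large.

**Corollary 9 (Polynomially many samples).** *Let $Y^{(1)},\dots,Y^{(k)}$ be independent draws from $(1,\beta,m,L)$-patchworks made of curves. Let $U$ be a linear isometry into $\mathbb R^D$, and let $q$ be the law of $k^{-1/2}U(Y^{(1)},\dots,Y^{(k)})$. Suppose $p_{\min}q\le\mu_{\rm data}\le p_{\max}q$ and $J\ge\max\{mL,(p_{\max}/(c_0\eta))^4\}$. If*
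$$
N\ge\sigma^{-1/\beta}J^{\,C(\beta,p_{\max},\eta)},
$$
*then with probability at least $1-1/N$ every selected network satisfies (3). The fidelity and coverage bounds of Corollary 8 hold, and*
$$
\tilde\mu\{\operatorname{dist}(\cdot,Y_N)\le r\}\le p_{\max}N(CLr)^k.
$$

Here $J$ can be polynomial in $D\log(N/\sigma)$. The curves and $U$ are unknown, and the density may couple all $k$ coordinates. For large $k$ and polynomial $N$, the generated points are at constant distance from the entire training set.

Our last result shows that the exponent $\beta/k$ cannot be improved, and that Corollary 8 operates where accurate distribution learning is impossible.

**Proposition 10 (Lower bounds).** *Fix $1\le k<D$, $\beta\ge2$ and $p_{\max}\ge1$. There are $L,c>0$ and a flat $k$-dimensional cube such that the following holds for every $N$ and every estimator $\hat\mu$.*

*(a) If $\sigma\le cN^{-\beta/k}$, there is a $(k,\beta,1,L)$-patchwork $q=\mu_{\rm data}$ for which $E_{p_{\max}}(\hat\mu\|q^\sigma)>1/4$ with probability at least $1/2$.*

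*(b) If $\sigma\le cN^{-1/k}$, there is a law $\mu_{\rm data}$ with density in $[1/2,3/2]$ relative to the uniform law on the cube for which $\mathrm{TV}(\hat\mu,\mu_{\rm data}^\sigma)\ge1/5$ with probability at least $1/2$.*

## 4 Conclusion

An inaccurate score produces valid, diverse and new samples when it is large enough to represent the geometry and a somewhat larger network cannot improve on it. For bounded densities on a manifold, the second condition holds at all but a few scales before memorization. Neither the architecture nor the loss needs to know about the geometry.

**Open directions.**

1. **Optimization.** Theorem 4 needs only that one explicit family of modifications fails to lower the loss. We do not know when gradient descent reaches such a point.
2. **Exceptional sizes.** We do not know whether ReLU minimizers really fail at the scales that Theorem 6 excludes.
3. **Large density ratios.** The factor $B$ is a large polynomial in $J$, and its exponent in (4) grows with $\log p_{\max}$. Most of this cost comes from copying subnetworks, so weight sharing may reduce it.
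4. **Deterministic samplers.** Our argument uses likelihood ratios of paths and does not cover the probability-flow ODE.

# Appendix

## A Proof of Theorem 4

### A.1 Basic estimates and proof of Lemma 2

By (1), $1/J\le\kappa\le2\Lambda/J$ and $D\Lambda\le J^{1/5}$. Each coordinate $v$ of $V_j$ is a centered Gaussian of variance less than one, plus a term bounded by one. Hence, for every $\nu$ and every clipped predictor $f$,
$$
\mathbb E[v^2\mathbf 1_{|v|>R}]\le CJ^{-3},\qquad
\mathbb E|V_j-f_j|^4\le CD^2R^4,\qquad
0\le\mathcal L_\nu(f)\le J.\tag{A.1}
$$

We also use $\mathcal L_\nu$ for predictors that depend on the history $w_{<j}$ and on independent random seeds. For real $z$ and $v$,
$$
(\mathrm{clip}(z)-v)^2\le(z-v)^2+4v^2\mathbf 1_{|v|>R}.
$$
So clipping any predictor raises its loss by at most $1/J$.

Finally, for $i\le j$ and $j\ge1$,
$$
Z_{u_i}=\frac{u_i}{u_j}Z_{u_j}+\zeta_i,\qquad \zeta_i=W_{u_i}-\frac{u_i}{u_j}W_{u_j},\tag{A.2}
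$$
and the Brownian bridge $\zeta$ is independent of $(Y,Z_{u_j})$. Taking $j=J$ shows that $P^\nu$ is obtained from $\nu^\sigma$ by a Markov kernel that does not depend on $\nu$.

**Proof of Lemma 2.** By (2) and the chain rule, $\mathbb E_Y\mathrm{KL}(P^{\delta_Y}\|P_f)=\mathcal L_\nu(f)$. The left side equals $I(Y;w)+\mathrm{KL}(P^\nu\|P_f)$, and $I(Y;w)=I_\nu$ by (A.2). This proves the identity.

Let $M(u)=\mathbb E|Y-\mathbb E[Y|Z_u]|^2$. It is nonincreasing and at most $\min(1,D/u)\le2D/(1+u)$. Put $\delta_j=u_{j+1}-u_j=\kappa(1+u_j)$. Then $\mathcal L_\nu^\star=\frac12\sum_j\delta_jM(u_j)$, while $I_\nu=\frac12\int_0^{u_J}M(u)\,du$ (Guo et al., 2005). Summation by parts, with $\delta_j-\delta_{j-1}\le\kappa\delta_j$, gives
$$
0\le2(\mathcal L^\star_\nu-I_\nu)\le\sum_j\delta_j\big(M(u_j)-M(u_{j+1})\big)\le\kappa+2D\kappa^2J\le J^{-1/2}.\qquad\blacksquare
$$

### A.2 Assembling networks

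Fix $s\ge1$. Call a map *$c$-cheap* if it is computed by a network consisting of at most $J^c$ copies of networks of size at most $s$, together with at most $J^c$ further *real* weights and biases of absolute value at most $2^J$. We say *cheap* when $c$ is a universal constant.

The square function on a range of length $J^{O(1)}$ and the reciprocal on $[1,2]$ can be approximated to any accuracy $J^{-O(1)}$ by piecewise linear interpolation with $J^{O(1)}$ units. By polarization, the same holds for products.

**Lemma A.1 (Rounding).** *Suppose each $f_j$ is a clipped $c$-cheap function of $x_j$. Then some $f'\in\mathcal F_{J^{c'}s}$ satisfies $\mathcal L_\nu(f')\le\mathcal L_\nu(f)+1/J$, where $c'$ depends only on $c$.*

**Proof.** Treat biases as weights on a constant input, and let $\Pi=\prod_e(2+|\theta_e|)$, the product over all weights $\theta_e$. Then $\log\Pi\le CJ^{c+1}s$. The number $\Pi$ bounds the sum, over all directed paths, of the products of absolute weights. This remains true if each weight is changed by at most one.

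Each unit therefore has absolute value at most $\Pi(1+|x|)$. Changing one weight by $\vartheta\le1$ changes each output by at most $\vartheta\Pi^2(1+|x|)$. Rounding the real weights to $CJ^{c+1}s$ digits thus changes $f_j(x)$ by at most $2^{-J}(1+|x|)$. Since $\mathbb E|x_j|^2\le1+D$, the claim follows from (A.1) and Cauchy–Schwarz. $\blacksquare$

### A.3 One step of guidance

The next lemma compares an arbitrary bounded reweighting of a Gaussian step with a shift of its mean.

**Lemma A.2.** *Let $\xi\sim\mathcal N(0,I_D)$. Let $r:\mathbb R^D\to[1/2,2]$ satisfy $\mathbb E\,r(\xi)=1$, and put $v=\mathbb E[\xi\,r(\xi)]$. Then $|v|\le1$, and for every $a\in\mathbb R^D$,*
$$
\mathbb E\log r(\xi+a)\le\langle a,v\rangle-\tfrac14|v|^2+C|a|^4 .
$$

**Proof.** Put $y=r(\xi)-1$ and $\|y\|^2=\mathbb Ey^2$. Bessel's inequality gives $|v|\le\|y\|\le1$. For $|a|>1/4$ the claim holds with $C$ large, because the left side is at most $\log2$.

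Let $|a|\le1/4$ and $e_a=\exp(\langle a,\xi\rangle-|a|^2/2)$. Since $\log(1+y)\le y-0.3y^2$ on $[-1/2,1]$,
$$
\mathbb E\log r(\xi+a)\le\mathbb E[ye_a]-0.3\,\mathbb E[y^2e_a].
$$
We have $\mathbb E(e_a-1-\langle a,\xi\rangle)^2=e^{|a|^2}-1-|a|^2\le|a|^4$ and $\mathbb Ey=0$. Therefore
$$
\mathbb E[ye_a]\le\langle a,v\rangle+\|y\|\,|a|^2\le\langle a,v\rangle+0.02\|y\|^2+C|a|^4 .
$$
The event $e_a<0.9$ forces $|\langle a,\xi\rangle|>0.07$, which has probability at most $C|a|^4$ by Markov's inequality. Since $y^2\le1$, this gives $\mathbb E[y^2e_a]\ge0.9\|y\|^2-C|a|^4$. The total coefficient of $\|y\|^2$ is $0.02-0.27=-1/4$, and $\|y\|\ge|v|$. $\blacksquare$

### A.4 Self-improvement

**Proposition A.3.** *For every $c$ there is a $c'$ with the following property. Let $\mu$ be a probability measure on the unit ball, let $f\in\mathcal F_s$, and let $H:\mathbb R^{DJ}\to[1,2]$ be a $c$-cheap function of the path. Then some $f'\in\mathcal F_{J^{c'}s}$ satisfies*
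$$
\mathcal L_\mu(f')\le\mathcal L_\mu(f)-\tfrac12\big(P^\mu(\log H)-\log P_f(H)\big)+CJ^{-1/2}.
$$

**Proof.** **Step 1: ideal guidance.** Fix a history $w_{<j}$, and continue it by running the sampler of $f$ with fresh noises $\xi'_j,\dots,\xi'_{J-1}$. Averaging over these noises, define
$$
\Phi_j(w_{<j})=\mathbb E[H],\qquad v_j(w_{<j})=\mathbb E[\xi'_jH]/\Phi_j .
$$
Then $\Phi_j\in[1,2]$, $\Phi_0=P_f(H)$ and $\Phi_J=H$. The function
$$
r(z)=\Phi_{j+1}\big(w_{<j},\sqrt\kappa f_j(x_j)+z\big)\big/\Phi_j(w_{<j})
$$
satisfies the hypotheses of Lemma A.2 with $v=v_j$.

Now draw the path from the data. Given $(Y,w_{<j})$, the vector $w_j-\sqrt\kappa f_j$ has law $\mathcal N(a_j,I_D)$, where $a_j=\sqrt\kappa(V_j-f_j)$. Apply Lemma A.2 and sum over $j$. The terms $\log(\Phi_{j+1}/\Phi_j)$ telescope, so
$$
P^\mu(\log H)-\log P_f(H)\le\sum_j\mathbb E\big[\langle a_j,v_j\rangle-\tfrac14|v_j|^2\big]+C\sum_j\mathbb E|a_j|^4 .
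$$
By (A.1) and (1), the last term is at most $CJ\kappa^2D^2R^4\le CJ^{-1/2}$.

The history-dependent predictor $f_j+v_j/(2\sqrt\kappa)$ has loss
$$
\tfrac12\sum_j\mathbb E\big|a_j-\tfrac12v_j\big|^2=\mathcal L_\mu(f)-\tfrac12\sum_j\mathbb E\big[\langle a_j,v_j\rangle-\tfrac14|v_j|^2\big].
$$
It therefore satisfies the required inequality. The remaining steps turn it into a network at an additional cost of $C/J$.

**Step 2: finitely many continuations.** Run $n=J^5$ independent continuations. Let $\xi^{(i)}_j$ be their first noises and $H^{(i)}$ their test values. Put
$$
\hat v_j=\frac{\frac1n\sum_i\xi_j^{(i)}H^{(i)}}{\frac1n\sum_iH^{(i)}},
$$
with each coordinate of the numerator clipped to $[-2,2]$. The exact numerator $\Phi_jv_j$ has norm at most $2$, so this clipping cannot increase its error. The denominator is at least one. Hence
$$
\big(\mathbb E|\hat v_j-v_j|^2\big)^{1/2}\le(2\sqrt D+1)/\sqrt n\le3J^{-2}.
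$$
Replace the division by a cheap approximation with error at most $J^{-2}$ in norm. Since $\mathbb E|a_j|^2\le C$, using $\hat v_j$ in place of $v_j$ changes each of the $J$ terms of the loss by at most $CJ^{-2}$. Clipping the resulting predictor to $[-R,R]^D$ costs at most another $1/J$.

**Step 3: removing the history.** By (A.2), $w_{<j}$ is a linear function of $x_j$ and the bridge $\zeta$. Its coefficients are at most $2^J$ by (1). The bridge is independent of $(x_j,V_j)$. At level $j$, our predictor is therefore a function of $x_j$ and of a seed that is independent of $(x_j,V_j)$. The seed consists of $\zeta$ and the continuation noises.

**Step 4: fixing the seed.** With probability at least $1-J^{-3}$, all entries of the seed are at most $2^{J/2}$ in absolute value. By (A.1), conditioning on this event at each level raises the total loss by at most $2J^{-2}$. At each level, fix a seed in this event whose loss is at most the conditional mean.

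The resulting function of $x_j$ uses at most $nJ+1$ copies of the networks $f_i$, and $n$ copies of $H$. It also uses $J^{O(1)}$ further weights, each bounded by $2^J$. Lemma A.1 completes the proof. $\blacksquare$

### A.5 Completing the proof

Write $P=P^\mu$. All tests below are $c$-cheap for a single universal $c$. Take $C_0\ge c'$, with $c'$ from Proposition A.3.

**Step 1: cheap tests.** Let $g$ be such a test, with values in $[0,1]$, and let $|\theta|\le1/2$. Apply Proposition A.3 to $H=1+\theta g$ if $\theta\ge0$, and to $H=2(1+\theta g)$ otherwise. By the definition of $\Gamma$,
$$
P\big(\log(1+\theta g)\big)-\log\big(1+\theta P_f(g)\big)\le C\Gamma .
$$
Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, it follows that
$$
\theta\big(P(g)-P_f(g)\big)\le\theta^2P(g)+C\Gamma.
$$
Take $|\theta|=\min\{1/2,\sqrt{\Gamma/P(g)}\}$ with the appropriate sign. This gives
$$
|P(g)-P_f(g)|\le C\big(\sqrt{\Gamma P(g)}+\Gamma\big).\tag{A.3}
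$$
The left side is at most one, so it is also at most $C\sqrt\Gamma$. The output of the sampler is a linear function of the path, so (A.3) proves (i).

**Step 2: the likelihood ratio test is cheap.** Let $q$ be $s$-simple. Let $f^\circ$ minimize $\mathcal L_q$ over $\mathcal F_s$, and put $Q=P_{f^\circ}$. Lemma 2 and Pinsker's inequality give
$$
\mathrm{KL}(P^q\|Q)\le2J^{-1/2},\qquad\mathrm{TV}(P^q,Q)\le J^{-1/4}.\tag{A.4}
$$
The density $\varrho=dP_f/dQ$ satisfies
$$
\log\varrho(w)=\sum_j\Big(\sqrt\kappa\,\big\langle f_j(x_j)-f^\circ_j(x_j),\,w_j\big\rangle-\tfrac\kappa2\big(|f_j(x_j)|^2-|f^\circ_j(x_j)|^2\big)\Big).
$$
Let $\Omega=\{\|w\|_\infty\le J\}$. Its complement has probability at most $J^{-2}$ under both $P_f$ and $Q$. On $\Omega$, the sum involves $3DJ$ products of numbers bounded by $J$. So some cheap function $\tilde\ell$ is within $1/J$ of $\log\varrho$ on $\Omega$.

For $\lambda\in[1/J,J]$, the cheap test $g_\lambda=\min\{1,\,J(\tilde\ell-\log\lambda+2/J)_+\}$ satisfies
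$$
\mathbf 1\{\varrho\ge\lambda\}\le g_\lambda\le\mathbf 1\{\varrho>\lambda e^{-3/J}\}\quad\text{on }\Omega.\tag{A.5}
$$

**Step 3: proof of (ii).** The claim is trivial for $\lambda\notin[1/J,J]$, since $(1-\lambda)_+\le E_\lambda\le1$. Otherwise, (A.5) gives
$$
E_\lambda(P_f\|Q)=Q\big((\varrho-\lambda)_+\big)\le P_f(g_\lambda)-\lambda Q(g_\lambda)+C/J .
$$
Apply data processing, then (A.4), then (A.3):
$$
E_\lambda(\mu_f\|q^\sigma)\le E_\lambda(P_f\|P^q)\le P(g_\lambda)-\lambda P^q(g_\lambda)+C\sqrt\Gamma+2\lambda J^{-1/4}.
$$
The same kernel sends $\mu^\sigma$ to $P$ and $q^\sigma$ to $P^q$. Hence $P(g_\lambda)-\lambda P^q(g_\lambda)\le E_\lambda(\mu^\sigma\|q^\sigma)$.

**Step 4: proof of (iii).** Identify $A$ with the event that the endpoint lies in $A$, and write $K=p_{\max}$. By (A.3), (A.5) and $P_f(\varrho<\lambda)\le\lambda$,
$$
P(1-g_\lambda)\le\lambda+C\sqrt\Gamma .
$$
By $P\le KP^q$, (A.4) and (A.5),
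$$
P(g_\lambda\mathbf 1_A)\le KQ(g_\lambda\mathbf 1_A)+KJ^{-1/4}\le Ke^{3/J}\lambda^{-1}\mu_f(A)+2KJ^{-1/4}.
$$
We may assume $K\mu_f(A)\le1$. Add the two bounds and take $\lambda=\max\{1/J,\sqrt{K\mu_f(A)}\}$. $\blacksquare$

## B Proof of Theorem 6

Theorem 4 remains true when $C_0$ is increased. We take $C_0\ge8$, and also $C_0\ge C(0,2)$, the exponent in Theorem 7.

**Step 1: uniform convergence.** A network of size $s$ has at most $s$ units and edges. Counting graphs, digits and output nodes gives $\log|\mathcal F_s|\le CJ(s+D)\log(s+D)$. For $s\le N/B$, this is at most $CJ^3N/B$.

The training loss is the average of the independent variables $\mathcal L_{\delta_y}(f)$, $y\in Y_N$, which lie in $[0,J]$ by (A.1). Hoeffding's inequality and a union bound give, with probability at least $1-1/N$,
$$
\sup_{f\in\mathcal F_{N/B}}\big|\mathcal L_{\mu_{\rm emp}}(f)-\mathcal L_{\mu_{\rm data}}(f)\big|\le CJ^{5/2}B^{-1/2}\le1/J.\tag{B.1}
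$$
We work on this event, and write $\mu=\mu_{\rm data}$ and $K=p_{\max}$.

**Step 2: proof of (a).** Take $f^\circ\in\mathcal F_{s_0}$ and $Q$ as in (A.4). Since $P^\mu\le KP^q$,
$$
\begin{aligned}
\mathrm{KL}(P^\mu\|Q)&\le\log K+K\,P^q\Big(\log_+\frac{dP^q}{dQ}\Big)\\
&\le\log K+K\big(\mathrm{KL}(P^q\|Q)+\mathrm{TV}(P^q,Q)\big)\le\log K+1 .
\end{aligned}
$$
The middle inequality uses $\log_+z\le(z-1)_+$ with $z=dQ/dP^q$.

By Lemma 2 and (B.1), for $s_0\le s\le N/B$,
$$
I_\mu-1/J\le\widehat{\mathcal L}(s)\le I_\mu+\log K+1+1/J.
$$
The function $\widehat{\mathcal L}$ is nonincreasing, and each non-plateau lowers it by more than $\varepsilon$. This proves (a).

**Step 3: proof of (b).** At a plateau, (B.1) gives $\Gamma\le2\varepsilon+2/J+J^{-1/2}\le4\varepsilon$. For small $c_0$, the error terms in Theorem 4(iii), and in Theorem 4(ii) with $\lambda\le K$, total at most $\eta$. Part (iii) gives the bound on $\mu^\sigma(A)$.

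Next apply part (ii). The choice $\lambda=K$ gives the upper bound on $\mu_f(A)$, because $E_K(\mu^\sigma\|q^\sigma)=0$. For $\lambda=p_{\min}>0$ we have $E_\lambda(\mu^\sigma\|q^\sigma)=1-p_{\min}$, and testing on $A^c$ gives the lower bound.

To obtain (3), clip the density $d\mu_f/dq^\sigma$ to $[p_{\min},K]$. This removes mass $e_+\le\eta$ and adds mass $e_-\le\eta$. Since $p_{\min}\le1\le K$, a further change of $L^1$ norm $|e_+-e_-|$ restores total mass one within the same bounds. The total $L^1$ change is at most $2\max(e_+,e_-)\le2\eta$.

**Step 4: proof of (c).** The measure $\mu_{\rm emp}$ is a $(0,2,N,1)$-patchwork, so it is $NB$-simple by Theorem 7. Lemma 2 gives $\mathrm{KL}(P^{\mu_{\rm emp}}\|P_f)\le\varepsilon+2J^{-1/2}\le3\varepsilon$. Data processing and Pinsker's inequality finish the proof. $\blacksquare$

## C Proofs of Theorem 7 and its corollaries

Let $f_j^q(x_j)=\mathbb E[V_j\mid x_j]$ be the optimal predictor for $q$. We construct networks $\tilde f_j$ of the stated size such that
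$$
\mathbb P\big(|\tilde f_j(x_j)-f^q_j(x_j)|>J^{-2}\big)\le J^{-4}.\tag{C.1}
$$
This suffices, even with $(J^{-1},J^{-3})$ in place of $(J^{-2},J^{-4})$. Indeed,
$$
|\mathrm{clip}\,\tilde f_j-f_j^q|\le\min\{|\tilde f_j-f^q_j|,\,2R\sqrt D\}+|\mathrm{clip}\,f_j^q-f_j^q| .
$$
By Jensen's inequality and (A.1), the last term has second moment at most $CDJ^{-3}$. The score error is then at most $C\Lambda(J^{-2}+DR^2J^{-3})\le1/J$.

The predictor $f_0^q$ is a constant. So fix $j\ge1$, and put
$$
t=t_j\in[\sigma^2,J],\qquad X=(1+t)x_j\sim q*\mathcal N(0,tI_D),\qquad \theta=J^{-4},\qquad \rho=\sqrt J.
$$
We have $f_j^q=\sqrt{1+1/t}\,(\mathbb E[Y|X]-x_j)$. It is therefore enough to compute the posterior mean $\mathbb E[Y|X]$ to within $CJ^{-3}\sqrt t$.

**Step 1: a typical event.** Let $S(x)=\int e^{-|x-y|^2/2t}\,q(dy)$. The density of $X$ is $(2\pi t)^{-D/2}S$. Splitting at the sphere of radius $1+\rho\sqrt t$ gives
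$$
\mathbb P\big(S(X)<e^{-J}\big)\le\mathbb P(|\xi|>\rho)+e^{-J}(\sigma^{-1}+\rho)^D\le e^{-J/4}.
$$
From now on, assume $S(X)\ge e^{-J}$.

**Step 2: stability of the posterior mean.** Suppose we move $X$ to a point $\tilde X$, and each point $y$ to a point $\tilde y$, by at most $\theta\sqrt t$ each. Suppose we also discard any collection of points with $|\tilde y-\tilde X|>3\rho\sqrt t$. We claim that the posterior mean moves by at most $CJ^{-3}\sqrt t$.

Call $y$ *near* if $|y-X|\le2\rho\sqrt t$. Near points are not discarded, and their Gaussian weights change by a factor between $e^{-6\theta\rho}$ and $e^{6\theta\rho}$. Their weighted mean thus moves by at most $C\theta\rho^2\sqrt t$.

Every other point has Gaussian weight at most $2e^{-2J}$, both before and after the change. These points carry posterior mass at most $Ce^{-J}$ and lie in $\mathbb B(0,2)$. Since $e^{-J}\le\theta\sigma$, the claim follows.

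**Step 3: polynomial pieces.** Charts with $k_i=0$ are single atoms and need only be rounded. For every other chart, split the cube into dyadic cubes of side $h$, the largest dyadic number with $L(\sqrt k\,h)^\beta\le\theta\sigma/4$. In total there are at most $m(LJ)^{C(k,\beta)}\sigma^{-k/\beta}$ pieces.

On each piece, replace $\Psi_i$ by its Taylor polynomial $T$ of degree $\beta-1$. Round the coefficients so that $|T-\Psi_i|\le\theta\sigma/2$. Subdivide the piece dyadically until the side $r_*$ is at most $\theta\sqrt t/(2L\sqrt k)$. Replace each final cube, with center $z$, by an atom of mass $r_*^{k_i}/m$ at $T(z)$. This moves each point by at most $\theta\sqrt t$.

**Step 4: finding the relevant atoms.** Within each piece, descend the dyadic tree. Keep a cube of side $r$ and center $z$ only if
$$
|T(z)-\tilde X|\le4\rho\sqrt t+L\sqrt k\,r .
$$
If an atom is within $3\rho\sqrt t$ of $\tilde X$, then all of its ancestors pass this test, with room for rounding errors.

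By the lower Lipschitz bound on $\Psi_i$, the centers kept at side $r$ lie in a set of diameter at most $2L(5\rho\sqrt t+L\sqrt k\,r)$. They are $r$-separated, and $r\ge\theta\sqrt t/(4L\sqrt k)$ at every level below the root. So at most $(LJ)^{C(k)}$ cubes are kept per level. There are at most $C(k,\beta)J$ levels.

Sum the Gaussian weights and the weighted positions of the retained atoms over all pieces, and divide. The denominator is at least $e^{-J}/2$, so arithmetic with $C(k,\beta)J$ digits suffices. By Step 2, the result has the required accuracy. Each piece takes $(LJ)^{C(k,\beta)}$ bit operations, and hence a Boolean circuit whose size has the same form.

**Step 5: from circuits to networks.** Each Boolean gate is computed exactly by a constant number of ReLU units. A binary output is converted to a real number by one affine unit.

It remains to read the input. For a coordinate in $[-J,J]$, its binary digits down to $2^{-J}$ are extracted one at a time by $O(J)$ steep ramps. The extraction is exact unless the coordinate is within $2^{-3J}$ of a multiple of $2^{-J}$. Given $Y$, each coordinate of $x_j$ is Gaussian, with mean in $[-1,1]$ and standard deviation between $2^{-J/10}$ and $1$. So extraction fails with probability exponentially small in $J$. When it succeeds, the rounded input determines a point $\tilde X$ within $\theta\sigma$ of $X$. This proves (C.1) and Theorem 7. $\blacksquare$

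**Proof of Corollary 8.** For large $N$, the chosen $J$ satisfies (1) and the hypotheses of Theorems 6 and 7. Condition (4) holds if $C_1$ is large, which gives (3).

Write a sample of $q^\sigma$ as $Y+\sigma\xi$. Fidelity follows from $\mathbb P(|\xi|>\sqrt D+r)\le e^{-r^2/2}$. Coverage follows from $\mathbb P(|\xi|^2\le2D)\ge1/2$ and $q\ge\mu_{\rm data}/p_{\max}$. The preimage of a ball of radius $r$ under a chart has diameter at most $2Lr$. Every such ball therefore has $q$-mass, and hence $q^\sigma$-mass, at most $(2Lr)^k$. A union bound gives novelty. $\blacksquare$

**Proof of Corollary 9.** The law of $k^{-1/2}Y^{(i)}$ is a $(1,\beta,m,L\sqrt k)$-patchwork. Since $k\le D\le J$ and $mL\le J$, it has networks of size $J^{C(\beta)}\sigma^{-1/\beta}$ that satisfy (C.1).

The predictor $f_j^q$ acts separately on the $k$ blocks of $U^\top x$, and it is linear on the orthogonal complement of the range of $U$. Combining the blocks gives a cheap map that satisfies (C.1) with $(J^{-1},J^{-3})$. By Lemma A.1, $q$ is $J^{C(\beta)}\sigma^{-1/\beta}$-simple, and (4) applies.

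Fidelity and coverage follow as before. Under each product chart, the preimage of a ball of radius $r$ has diameter at most $2L\sqrt k\,r$. Its volume is thus at most $(CLr)^k$, which gives the last claim. $\blacksquare$

## D Proof of Proposition 10

Write $K=p_{\max}$. Split $[0,1]^k$ into $n=h^{-k}$ equal cubic cells, where $n$ is the smallest $k$th power that is at least $8KN$. Give the cells independent uniform signs $\omega$.

In both constructions below, each cell has mass $1/n$, and its conditional law depends only on its own sign. Let $\omega'$ be obtained from $\omega$ by flipping the signs of all cells that contain no training point. Then $(\omega',Y_N)$ has the same law as $(\omega,Y_N)$. It therefore suffices to show that no output succeeds for both $\omega$ and $\omega'$.

**(a)** Let $\psi$ be a smooth function that is positive inside the unit cube and zero outside it. Let $z_e$ be the corner of cell $e$. Let $q_\omega$ be the image of the uniform law under
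$$
z\mapsto c_1\Big(z,\ \sum_e\omega_e\,h^\beta\psi\big((z-z_e)/h\big),\ 0,\dots,0\Big).
$$
For small $c_1$, this is a patchwork whose constant $L$ does not depend on $N$. Let $A$ be the set of points that are strictly closer to $\operatorname{supp}q_\omega$ than to $\operatorname{supp}q_{\omega'}$.

The two supports are uniformly Lipschitz graphs. A point of either graph above a flipped cell is therefore at distance at least a constant times $h^\beta\psi((z-z_e)/h)$ from the other graph. The unflipped cells have total mass at most $1/(8K)$. Hence, if $\sigma/h^\beta$ is small enough,
$$
q_\omega^\sigma(A^c)<\frac1{4K},\qquad q_{\omega'}^\sigma(A)<\frac1{4K}.
$$
If $E_K(\hat\mu\|q^\sigma_\omega)$ and $E_K(\hat\mu\|q^\sigma_{\omega'})$ were both at most $1/4$, then $\hat\mu(A^c)<1/2$ and $\hat\mu(A)<1/2$. This is impossible.

**(b)** On the flat cube, give $\mu_\omega$ the density $1+\omega_e/2$ on one half of cell $e$ and $1-\omega_e/2$ on the other half. Let $A$ be the union of the halves of flipped cells on which this density is $3/2$, extended as a cylinder in the normal directions. Then $\mu_\omega(A)-\mu_{\omega'}(A)\ge7/16$.

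If $\sigma/h$ is small enough, the noise moves a sample out of the cylinder over its half-cell with probability at most $0.01$. Thus $\mathrm{TV}(\mu_\omega^\sigma,\mu_{\omega'}^\sigma)>2/5$, and no measure is within $1/5$ of both. $\blacksquare$
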